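\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\nd}{\mathfrak{n}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{asm}{Assumption}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\begin{document}

\title{\bf The minimax cost of total variation contamination for the intercept of a multivariate partial linear model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the intercept of a partial linear model when it is identified through a median. The linear component is treated as part of an i.i.d.\ error, and the functional component is an $\alpha$-H\"older function of a covariate that is uniform on $[0,1]^q$. The error density is bounded, positive near its median and $\gamma$-H\"older with $0\le\gamma\le1$; no moments are assumed. The $n$ observations come from a law within total variation distance $\eps$ of the model. Such a perturbation moves a median by only $O(\eps)$. We show that, up to logarithmic factors, every estimator nevertheless has a worst case error of at least $(\eps r_n)^{(1+\gamma)/(2+\gamma)}$, where $r_n=n^{-\alpha/(2\alpha+q)}$. When $\alpha\ge3$ or $1/\alpha+2/q\le1$, we determine the minimax rate up to logarithms and attain it with an estimator that uses neither $\gamma$ nor $\eps$. For all $\alpha$ and $q$, the familiar formula ``uncontaminated rate plus $\eps$'' is shown to hold, up to logarithms, exactly when $\gamma\ge\min\{1/2,q/(2\alpha)\}$. In particular, if $\gamma=0$ and $\alpha>q$, the intercept is $\sqrt n$-estimable from clean data, but no estimator keeps this rate at $\eps=n^{-1/2}$, however large $\alpha$ is.
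\end{abstract}

\section{Introduction}

The subject of this paper is the partial linear model
\begin{equation}\label{model}
Y_i=a+X_i'\beta+f(U_i)+\xi_i,\qquad i=1,\ldots,n,
\end{equation}
with $X_i\in\bR^p$, $U_i\in[0,1]^q$, and an unknown function $f$ that integrates to zero. Levine (2017) proposed to regard $\rho_i=X_i'\beta+\xi_i$ as a single error with median zero. By extending the local median method of Brown, Cai and Zhou (2008), he obtained an estimator of $f$ that needs very little from the distributions of $X_i$ and $\xi_i$. The intercept is set aside in that work on the grounds that it can be estimated at the parametric rate, with a reference to Brown, Levine and Wang (2016). Without moments, however, $a$ is the average of a conditional median. We ask how well this average can be estimated, and whether it can be estimated robustly.

The classical measure of robustness is the loss of accuracy when the law of the data is only within distance $\eps$ of the model. For a median the answer is simple: the sample median has error $n^{-1/2}+\eps$. In particular it keeps the parametric rate on the neighborhoods of radius $n^{-1/2}$ that are standard in robust asymptotics (Rieder, 1994). More generally, the uncontaminated minimax rate plus the modulus of continuity of the parameter in total variation is always a lower bound, and it is attained in many problems; see Donoho and Liu (1988) and Chen, Gao and Ren (2016, 2018). Li and Neykov (2026) give recent minimax results for a whole regression function under contamination. Rates in which $\eps$ interacts with the dimension are known in high-dimensional robust testing (Canonne et al., 2023). The modulus of continuity of $a$ is linear in $\eps$, so one would expect contamination to cost $O(\eps)$ in \eqref{model} as well.

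For uncontaminated data, the closest literature concerns the empirical distribution of nonparametric residuals. It includes Akritas and Van Keilegom (2001) and Neumeyer and Van Keilegom (2010). M\"uller, Schick and Wefelmeyer (2009) prove a $\sqrt n$ expansion when $f$ has smoothness $\alpha>3q/2$ and the errors have mean zero, enough moments, and a density with H\"older exponent above $q/(2\alpha-q)$. Drees, Neumeyer and Selk (2014) use the fact that an error density which is irregular at an endpoint makes $f$, and hence the error distribution, easier to estimate. These papers do not allow contamination.

Our main finding is that the expected cost $O(\eps)$ is wrong when the error density is rough. Suppose that the design is uniform and that the error density is bounded and positive near its median, with no smoothness. For $\alpha>q$ and $\alpha\ge3$, the minimax rate for $a$ is then, up to logarithmic factors,
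\begin{equation}\label{example}
n^{-1/2}+\eps+\sqrt{\eps\, n^{-\alpha/(2\alpha+q)}}.
\end{equation}
The nonparametric rate is absent at $\eps=0$ and appears once the data are contaminated. The parametric rate survives about $n^{\alpha/(2\alpha+q)}$ altered responses, and not the usual $\sqrt n$. We prove a lower bound of this type for all $\alpha$, all $q$ and all H\"older exponents $\gamma\in[0,1]$ of the density. We match it up to logarithms when $\alpha\ge3$ or $1/\alpha+2/q\le1$. For all $\alpha$ and $q$ we determine whether the interaction occurs.

The reason is as follows. A narrow bump in the error density changes the median, so its position has to be found. With clean data the bump can be followed across the design space, and its position relative to the rest of the distribution can be averaged over the whole sample. But a narrow bump has little mass, so a small contamination can displace it on a comparatively large part of the design space. Displacements below the nonparametric rate cannot be detected locally, and together they bias the average. For the upper bound we must also control a second attack, in which the contamination cuts the design space into pieces that cannot be aligned with each other.

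The estimator combines the minimum distance principle of Donoho and Liu (1988) with multiscale constraints in the spirit of Davies and Kovac (2001). Its analysis uses canonical paths (Diaconis and Stroock, 1991). The main lower bound uses moment matching (Lepski, Nemirovski and Spokoiny, 1999), with priors related to those for estimating a null distribution in multiple testing (Cai and Jin, 2010; Kotekal and Gao, 2025). The lower bound for clean data uses a complex translation, a device that goes back to McBryan and Spencer (1977).

Section 2 describes the model and the estimator, and Section 3 states the results. Section 4 discusses their limits. The proofs of the two theorems are in the Appendix.

\section{General approach to estimation of the intercept}

\subsection{The contaminated model}

We take $U$ uniform on $[0,1]^q$ and independent of $\rho=X'\beta+\xi$. This is the random counterpart of the grid used by Levine (2017). The model becomes
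\begin{equation}\label{model2}
Y=a+f(U)+\rho,\qquad a\in\bR .
\end{equation}
Let $\alpha,M>0$ and $m=\lceil\alpha\rceil-1$. The class $\Lambda^\alpha(M)$ consists of the functions whose partial derivatives of order at most $m$ are bounded by $M$, those of order $m$ being $(\alpha-m)$-H\"older with constant $M$. We assume that $f$ belongs to $\mathcal F=\{f\in\Lambda^\alpha(M):\int f=0\}$. Fix $K\ge10$ and $\gamma\in[0,1]$.

\begin{asm}\label{asm}
The error $\rho$ has median zero and a density $h\le K$ such that $h\ge1/K$ on $[-1/K,1/K]$, $\int_{|x|>K}h\le1/8$, and $|h(x)-h(y)|\le K|x-y|^\gamma$ for $x\ne y$.
\end{asm}

The last condition is void when $\gamma=0$. If $X$ and $\xi$ are independent, the upper bound and the H\"older condition pass from the density of $\xi$ to $h$, whatever the law of $X$.

We write $\mathcal P(\eps)$ for the set of all $(a,f,h,P)$ such that $f\in\mathcal F$, $h$ satisfies Assumption \ref{asm}, and $P$ is within total variation distance $\eps$ of the law of $(U,Y)$ in \eqref{model2}. We observe $n$ independent pairs $(U_i,Y_i)$ with law $P$. Equivalently, each clean observation is altered with probability at most $\eps$, in a way that may depend on its value. The level $\eps=\eps_n\in[0,1/4]$ may vary with $n$. We denote the distribution function of $a+\rho$ by $F$.

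\subsection{A minimum distance procedure}

Put $L=\log n$, $\delta=L^{3/2}n^{-1/2}$ and $\tau=1/(4K+4M)$. Let $\bP$ be the empirical measure of the first $n_1=\lceil n/L\rceil$ observations. Cubes are closed, axis-parallel and contained in $[0,1]^q$, and $|\cdot|$ denotes volume. A \emph{slab} is a set
\[
E=\{(u,y):u\in B,\ y-\pi(u)\in J\},
\]
where $B$ is a cube, $\pi$ is a polynomial of degree at most $m$, and $J$ is a compact interval. A signed measure $\mu$ is \emph{negligible} if
\[
|\mu(E)|\le\delta\sqrt{|E|}+\delta^2,\qquad
\Big|\int_{B\times\bR}e^{i\tau y}\,d\mu\Big|\le\delta\sqrt{|B|}+\delta^2
\]
for every slab $E$ and every dyadic cube $B$ with $|B|\ge1/n$. The slabs detect fine features of the error density. The second condition records its overall location.

For $g\in\mathcal F$ and a probability density $\tilde h\le K$, let $P_{g,\tilde h}$ be the law with density $\tilde h(y-g(u))$. Define
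\[
\mathcal D(g,\tilde h)=\inf\{\|\mu\|:\ \bP-P_{g,\tilde h}-\mu\text{ is negligible}\},
\]
where $\|\mu\|$ is the total mass of $|\mu|$. Choose $(\hat f,\hat h)$ to minimize $\mathcal D$ to within $e^{-n}$. (Restricting to slabs with rational parameters and to a countable dense set of pairs makes this choice universally measurable and affects none of the proofs.)

Finally, let $\hat F$ be the empirical distribution function of the residuals $Y_i-\hat f(U_i)$, $i>n_1$, and let $\hat a$ be their median. The procedure uses $\alpha$, $M$ and $K$, but not $\gamma$ or $\eps$.

\section{Optimality and adaptivity of the procedure}

Define
\[
r_n=n^{-\frac{\alpha}{2\alpha+q}},\qquad
\vartheta=\frac{\alpha(1+\gamma)}{q+\alpha\min\{2,1+2\gamma\}},\qquad
\psi_{n,\kappa}(\eps)=(\eps\, r_n^{\kappa})^{\frac{1+\gamma}{1+\gamma+\kappa}} .
\]
Both theorems hold for all $q\ge1$, $\alpha>0$ and $\gamma\in[0,1]$. Positive constants $c$ and $C$ depend only on $q,\alpha,\gamma,M,K$.

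\begin{thm}\label{upper}
Let $\kappa=1$ if $\alpha\ge3$, and $\kappa=\max\{1,1/\alpha+2/q\}$ otherwise. Uniformly over $\mathcal P(\eps)$,
\[
|\hat a-a|+\|\hat F-F\|_\infty
=O_P\Big(n^{-1/2}+L^{C}\big[n^{-\vartheta}+\eps+\psi_{n,\kappa}(\eps)\big]\Big).
\]
If $\eps=0$ and $\vartheta>1/2$, then also $\|\hat F-F_n\|_\infty=o_P(n^{-1/2})$ uniformly, where $F_n$ is the empirical distribution function of the unobserved variables $a+\rho_i$, $i\le n$.
\end{thm}

\begin{thm}\label{lower}
With the infimum taken over all estimators,
\[
\liminf_{n\to\infty}\ \inf_{\tilde a}\ \sup_{\mathcal P(\eps)}
P^n\Big\{|\tilde a-a|\ge c\Big(n^{-1/2}+\eps+L^{-C}\big[n^{-\vartheta}+\psi_{n,1}(\eps)\big]\Big)\Big\}\ge\frac14 .
\]
\end{thm}

The proof of Theorem \ref{lower} contaminates only the responses. It can be carried out with $\beta=0$, so observing $X_i$ does not help. In the next statement, rates are in probability and up to powers of $\log n$.

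\begin{cor}\label{cor}
\begin{enumerate}
\item If $\alpha\ge3$ or $1/\alpha+2/q\le1$, the minimax rate for $a$ is
\[
n^{-1/2}+n^{-\vartheta}+\eps+(\eps r_n)^{(1+\gamma)/(2+\gamma)} .
\]
\item For arbitrary $\alpha$ and $q$, the minimax rate is $n^{-\min\{1/2,\vartheta\}}+\eps$ for all sequences $\eps_n$ if and only if $\gamma\ge\min\{1/2,q/(2\alpha)\}$.
\item For arbitrary $\alpha$ and $q$, the minimax rate at $\eps=n^{-1/2}$ is $n^{-1/2}$ if and only if $2\alpha\gamma\ge q$.
\end{enumerate}
When the condition in 2 or 3 fails, the stated rate is exceeded by a power of $n$ (in 2, at $\eps=n^{-\min\{1/2,\vartheta\}}$).
\end{cor}

\begin{proof}
In part 1 we have $\kappa=1$. For every $\kappa$, the quantity $\psi_{n,\kappa}(\eps)$ is a geometric mean of $\eps$ and $r_n^{1+\gamma}$ with positive weights. Now $r_n^{1+\gamma}\ge n^{-\vartheta}$, with equality exactly when $\gamma\ge1/2$, and $r_n^{1+\gamma}\le n^{-1/2}$ exactly when $2\alpha\gamma\ge q$. Parts 2 and 3 follow from the two theorems.
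\end{proof}

\begin{rem}
Let $\alpha>q$ and $2\alpha\gamma<q$, so that $\vartheta>1/2$. On clean data, for $h$ continuous at zero, Theorem \ref{upper} and the usual argument for sample quantiles give
\[
\hat a-a=\frac1n\sum_{i=1}^n\frac{\operatorname{sign}(\rho_i)}{2h(0)}+o_P(n^{-1/2}).
\]
Thus there is a uniformly $\sqrt n$-consistent estimator with a bounded influence function. By part 3 of Corollary \ref{cor}, no estimator is uniformly $\sqrt n$-consistent on neighborhoods of radius $n^{-1/2}$.
\end{rem}

\section{Discussion and future research}

The two theorems leave one gap in the exponents. It arises when $\gamma<\min\{1/2,q/(2\alpha)\}$, $\alpha<3$ and $1/\alpha+2/q>1$. In that range we prove that the interaction term is present, but we only place it between $\psi_{n,1}$ and $\psi_{n,\kappa}$. We have also made no attempt to find the right logarithmic factors or a fast algorithm.

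The type of contamination matters for the lower bound. Our least favorable laws move a small amount of mass, whereas Huber's mixture model only adds mass. Theorem \ref{upper} covers Huber's model, but we do not know whether an interaction term is necessary there.

The upper bound uses the continuity of the design distribution, and we do not claim it for a grid. The lower bound $L^{-C}n^{-\vartheta}$ uses the design only through the numbers of points in small cubes, so it does hold on an equispaced grid. For a Lipschitz error density it shows that, even without contamination, the intercept is not uniformly $\sqrt n$-estimable when $\alpha<q/2$. Extensions to Besov and anisotropic classes are open.

\section{Appendix}

Throughout, $n$ is large and $c,C$ may change from line to line. The average of $g$ over a cube $B$ is $\langle g\rangle_B$. Put $r=\delta^{2\alpha/(2\alpha+q)}$, so that $r_n\le r\le L^{3/2}r_n$.

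Until the proof of Theorem \ref{lower}, $h$ denotes the density of $a+\rho$. Let $\Delta=f-\hat f$, and note that $\int\Delta=0$. Let $\varphi$ and $\hat\varphi$ be the characteristic functions of $h$ and $\hat h$ at $\tau$, and set
\[
\chi=\varphi e^{i\tau\Delta}-\hat\varphi,\qquad
\Xi=e^{i\tau\hat f}\chi=\varphi e^{i\tau f}-\hat\varphi e^{i\tau\hat f}.
\]
Assumption \ref{asm} gives $|\varphi|\ge\frac78\cos\frac14-\frac18>\frac12$. Since $\tau M\le1/4$,
\begin{equation}\label{bilip}
c|\Delta(u)-\Delta(u')|\le|\chi(u)-\chi(u')|\le|\Delta(u)-\Delta(u')|,\qquad
|\langle e^{i\tau\hat f}\rangle_B|\ge\tfrac12 .
\end{equation}

\begin{prop}\label{event}
Let $\bar\eps=4L\eps+2e^{-n}$. With probability at least $1-2/L$ there is a positive measure $\nu$ of mass at most $\bar\eps$ such that, with $\nu_B=\nu(B\times\bR)/|B|$,
\begin{align}
|P_{f,h}(E)-P_{\hat f,\hat h}(E)|&\le2\delta\sqrt{|E|}+2\delta^2+\nu(E),\label{E1}\\
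|\langle\Xi\rangle_B|&\le4\delta|B|^{-1/2}+\nu_B\label{E2}
\end{align}
for all slabs $E$ and all dyadic cubes $B$ with $|B|\ge\delta^2$.
\end{prop}

\begin{proof}
Couple each observation with a clean one that differs from it with probability at most $\eps$, and let $\bP^0$ be the clean version of $\bP$. By Markov's inequality, $\|\bP-\bP^0\|\le2L\eps$ with probability at least $1-1/L$.

The slabs form a Vapnik--Chervonenkis class. The relative deviation inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) therefore gives, with probability at least $1-1/n$,
\begin{equation}\label{VC}
|\bP^0(E)-P_{f,h}(E)|\le C\sqrt{P_{f,h}(E)L/n_1}+CL/n_1\quad\text{for all }E .
\end{equation}
Here $P_{f,h}(E)\le K|E|$ and $L/n_1\le\delta^2/L$. Bernstein's inequality and a union bound give the corresponding estimate for the at most $2n$ dyadic cubes. Hence $\bP^0-P_{f,h}$ is negligible.

It follows that $\mathcal D(f,h)\le2L\eps$. So $\bP-P_{\hat f,\hat h}-\mu$ is negligible for some $\mu$ with $\|\mu\|\le2L\eps+2e^{-n}$. Take $\nu=|\mu|+|\bP-\bP^0|$.
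\end{proof}

The next four results are deterministic consequences of \eqref{E1} and \eqref{E2}.

\begin{lem}\label{bulk}
For some constant $C_1$ we have $\int(|\chi|-C_1r)_+\le C\bar\eps$. Consequently $\int\Delta^2\le C(r^2+\bar\eps)$.
\end{lem}

\begin{proof}
Partition $[0,1]^q$ into dyadic cubes $B$ of side comparable to $r^{1/\alpha}$, so that $\delta|B|^{-1/2}\asymp r$. On each $B$, the function $\Xi$ is within $Cr$ of a polynomial of degree at most $m$. For some $j=j(m,q)$, the supremum norm of such a polynomial on $B$ is at most twice the largest modulus of its averages over the $2^{jq}$ dyadic subcubes of $B$. Thus \eqref{E2} yields $\sup_B|\chi|=\sup_B|\Xi|\le C_1r+C\nu_B$. Summing over $B$ proves the first claim. The second follows from \eqref{bilip}, $\int\Delta=0$ and $|\chi|\le2$.
\end{proof}

We now measure the roughness of $h$ scale by scale. Let $\phi$ be a real even Schwartz function whose Fourier transform equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. For dyadic $w\le1$ put $\phi_w=w^{-1}\phi(\cdot/w)$, $h_w=h*\phi_w$, $D_w=\|h_w'\|_\infty$ and $A_w=w^2D_w$. Since $\int\phi'=0$, and $h_w=h_v*\phi_w$ for $v\le w/2$,
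\begin{equation}\label{Aw}
A_w\le Cw^{1+\gamma},\qquad D_w\le CD_v\quad(v\le w).
\end{equation}
We shall show that when $A_w$ is large, the quantity
\[
\cE(w)=\iint\big(|\Delta(u)-\Delta(u')|-L^3w\big)_+\,du\,du'
\]
is small. For $w>r$, Lemma \ref{bulk} already gives $\cE(w)\le C\bar\eps$.

Fix a dyadic $w\in[1/n,r]$. Let $\ell$ be the largest dyadic number with $\ell^\alpha\le w/L$, and call the dyadic cubes of side $\ell$ \emph{cells}. Of the functions $h_w$ and $\hat h_w=\hat h*\phi_w$, let $H$ be the one whose derivative has the larger supremum norm, and let $\tilde H$ be the other. Put
\[
D=\|H'\|_\infty,\qquad A=w^2D\le Cw,\qquad S=\frac{A\,\ell^{q/2}}{\delta\sqrt w}.
\]
A \emph{comb} of size $k$ is a set of $k$ points, at mutual distances at least $w/4$, at which $|H'|\ge D/2$. A comb of size $1$ always exists. A cell $B$ is \emph{$k$-good} if $\nu_B\le kA/L$. The other cells have total volume at most
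\[
\sigma_k=2^qL\bar\eps/(kA).
\]

\begin{lem}\label{local}
Suppose that $S\ge L$.
\begin{enumerate}
\item If there is a comb of size $k$, then $\Delta$ oscillates by at most $Cw/L$ on any chain of $k$-good cells in which consecutive cells share a face. If $\alpha>1$, then also $|\nabla\Delta|\le Cw/(L\ell)$ on every $k$-good cell.
\item Let $\alpha>1$. If $|\Delta(u)-\Delta(u')|>w$ for two points lying in $1$-good cells, then there is a comb of size $\lfloor(S/L)^{2/(2+q)}\rfloor$.
\end{enumerate}
\end{lem}

\begin{proof}
The argument is symmetric in $(f,h)$ and $(\hat f,\hat h)$, so we assume $H=h_w$. Let $B$ be a cube of side $b$, and let $\pi$ be the Taylor polynomial of $f$ at its center. Integrate $\phi_w(t+\pi(u)-y)$ over $B\times\bR$ with respect to $P_{f,h}-P_{\hat f,\hat h}$. Using $\phi(x)=-\int_0^\infty\phi'(v)1\{|x|\le v\}\,dv$, inequality \eqref{E1} and $|f-\pi|\le Cb^\alpha$, we obtain
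\[
|H(t)-\langle\tilde H(t+\Delta)\rangle_B|\le CDb^\alpha+C\delta(wb^q)^{-1/2}+N_B(t),
\]
where
\[
N_B(t)=\frac{C}{w|B|}\int_{B\times\bR}\Big(1+\frac{|y-\pi(u)-t|}{w}\Big)^{-2}d\nu .
\]
The term $\delta^2/(wb^q)$ has been absorbed: if it exceeds $1$, the inequality is trivial because $H$ and $\tilde H$ are bounded. The sum of $N_B(t)$ over any $w/4$-separated set of points $t$ is at most $C\nu_B/w$.

Now let $B'=B+z$ be a second cube, and suppose that $|\Delta(u+z)-\Delta(u)-x|\le\eta$ for $u\in B$. Apply the last inequality to $B'$ at $t$ and to $B$ at $t+x$. This gives
\begin{equation}\label{two}
|H(t+x)-H(t)|\le D\Big\{\eta+Cb^\alpha+\frac{Cw}{S}\Big(\frac\ell b\Big)^{q/2}\Big\}+N_B(t+x)+N_{B'}(t).
\end{equation}
Bernstein's inequality for band-limited functions states that $\|H''\|_\infty\le D/w$. So at a point of a comb, the left side of \eqref{two} is at least $|x|D/4$ when $|x|\le w/2$. Averaging over the comb, we find
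\begin{equation}\label{gap}
|x|\le\frac w2\ \Longrightarrow\
|x|\le4\eta+Cb^\alpha+\frac{Cw}{S}\Big(\frac\ell b\Big)^{q/2}+\frac{Cw(\nu_B+\nu_{B'})}{kA}.
\end{equation}

\emph{Part 1.} We first show that $\Delta$ oscillates by at most $Cw/L$ on a single $k$-good cell. For $\alpha\le1$ this is the H\"older condition. For $\alpha>1$, let $v$ be a value of $\nabla\Delta$ of maximal length on the cell, and put $R=\ell|v|$. We may assume that $R/\ell^\alpha$ exceeds a large constant. On the cell, $\nabla\Delta$ is within $C\ell^{\alpha-1}$ of a polynomial. By Markov's inequality for polynomials, there is therefore a subcube of side $c\ell$ on which $|\nabla\Delta-v|\le|v|/8$.

Let $B$ be the concentric cube with half that side, and take $x=\min\{w/2,cR/4\}$ and $z=xv/|v|^2$. Then \eqref{gap} applies with $\eta=x/8$ and gives $x\le Cw/L$. Hence $R\le Cw/L$, which proves the gradient bound and the bound on one cell.

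Next apply \eqref{gap} to two $k$-good cells, with $\eta=Cw/L$. The values of $\Delta$ at their centers differ either by more than $w/2$ or by at most $Cw/L$. Along a chain these values change by at most $Cw/L$ per step. By induction, they all stay within $Cw/L$ of the first one.

\emph{Part 2.} Let $k$ be the stated integer. Divide each of the two cells into $k^q$ equal subcubes, and let $B$ and $B'$ be the subcubes of smallest $\nu$-mass. Then $\nu_B,\nu_{B'}\le CA/L$. By the gradient bound for $1$-good cells, \eqref{two} holds with $b=\ell/k$, $\eta=Cw/(Lk)$ and some $x$ with $|x|\ge w/2$. By the choice of $k$, the expression in braces is at most $Cw/(Lk)$. Summing \eqref{two} along $t,t+x,t+2x,\ldots$ gives
\[
|H(t+jx)-H(t)|\le CwD/L,\qquad t\in\bR,\quad 0\le j<k .
\]
Choose $t_0$ with $|H'(t_0)|=D$. Then $|H(t_0+w/4)-H(t_0)|\ge7wD/32$. Hence $H$ changes by at least $wD/8$ across each interval $[t_0+jx,t_0+jx+w/4]$. The mean value theorem provides the comb.
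\end{proof}

The next lemma combines this local information with \eqref{E2}. Put $\kappa_0=1/\alpha+2/q$ and $\kappa_1=\max\{1,\kappa_0\}$.

\begin{lem}\label{global}
If $S\ge L$ and there is a comb of size $k$, then
\[
\cE(w)\le L^C\Theta,\qquad\text{where }\ \Theta=\bar\eps+\sigma_k\,w\,(r/w)^{\kappa_1}.
\]
\end{lem}

\begin{proof}
Call a cell bad if it is not $k$-good, and put $\bar\alpha=\max\{1,\alpha\}$. Let $\lambda_j=2^{-j}C_1r$. If $\lambda_0<L^2w$, the claim follows from Lemma \ref{bulk}. Otherwise let $J\le CL$ be the last index with $\lambda_J\ge L^2w$. Write $Z=|\chi(u)-\chi(u')|$. We shall prove that
\begin{equation}\label{weak}
\lambda_j\,\big|\{(u,u'):Z>2\lambda_j\}\big|\le L^C\Theta,\qquad 0\le j\le J .
\end{equation}
The lemma then follows from \eqref{bilip}, Lemma \ref{bulk} and the inequality
\[
(Z-2\lambda_J)_+\le(Z-2\lambda_0)_++\sum_{j=1}^J2\lambda_j1\{Z>2\lambda_j\}.
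\]

\emph{Step 1: paths.} Let $b_j$ be the smallest dyadic number that is at least $\min\{1,(32\delta/\lambda_j)^{2/q}\}$. Then $b_j\ge\ell$. Let $\mathcal Q_j$ be the partition into dyadic cubes of side $b_j$, and fix $Q\in\mathcal Q_j$. For $u,u'\in Q$, join their cells by the chain that changes the coordinates one after another. Let $n(u,u')$ be the number of bad cells on this chain.

With $N=b_j/\ell$, every cell lies on at most $qN^{q+1}$ of the $N^{2q}$ chains. So the average of $n(u,u')$ over $Q\times Q$ is at most $qN\sigma_Q$, where $\sigma_Q$ is the proportion of bad cells in $Q$.

On a good cell, $\Delta$ and its Taylor polynomial oscillate by at most $C\ell^\alpha$. Therefore $\Delta$ oscillates by at most $Ci^\alpha w/L$ within distance $i\ell$ of a good cell, for $i\ge1$. Split the chain into runs of good and bad cells. Apply this observation to the bad runs and Lemma \ref{local} to the good ones. If the cell of $u$ is good, we obtain $Z\le w+w\,n(u,u')^{\bar\alpha}$.

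For $i\ge0$ we have $\min\{wi^{\bar\alpha},2\lambda\}\le2\lambda(w/\lambda)^{1/\bar\alpha}i$. So the average of $(\min\{Z,2\lambda_j\}-w)_+$ over $Q\times Q$ is at most
\[
d_Q=C\sigma_Q\lambda_j\big\{1+(b_j/\ell)(w/\lambda_j)^{1/\bar\alpha}\big\}.
\]
We have $b_j/\ell\le L^C(r/w)^{1/\alpha}(r/\lambda_j)^{2/q}$ and $w\le\lambda_j\le C_1r$. It follows that
\begin{equation}\label{dQ}
\sum_{Q\in\mathcal Q_j}|Q|(d_Q+\nu_Q)\le L^C\Theta .
\end{equation}
If $\lambda_j<32\delta$, then $Q=[0,1]^q$ and \eqref{weak} is proved. From now on we consider only indices with $\lambda_j\ge32\delta$. By fixing a suitable $u'$, we find a complex number $z_Q$ such that
\begin{equation}\label{zQ}
\big\langle(\min\{|\chi-z_Q|,2\lambda_j\}-w)_+\big\rangle_Q\le d_Q .
\end{equation}

\emph{Step 2: truncation.} We want to deduce from \eqref{E2} that $z_Q$ is usually small. For this we must control the contribution of large values of $\chi$ to $\langle\Xi\rangle_Q$. Let $T_j$ be the projection of the complex plane onto the disc of radius $\lambda_j$ about zero. Define
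\[
\Xi_j=e^{i\tau\hat f}(\chi-T_j\chi),\qquad
p_j=\sum_{Q\in\mathcal Q_j}|Q|\big(|\langle\Xi_j\rangle_Q|-2jw\big)_+ .
\]
Lemma \ref{bulk} gives $p_0\le C\bar\eps$.

Let $Q\in\mathcal Q_j$ and $\omega_Q=\langle e^{i\tau\hat f}\rangle_Q$. By \eqref{E2}, $\langle\Xi\rangle_Q$ is within $\nu_Q$ of a number $y_Q$ with $|y_Q|\le\lambda_j/8$. By \eqref{zQ},
\begin{equation}\label{approx}
\big|\langle\Xi_{j'}\rangle_Q-(y_Q-\omega_QT_{j'}z_Q)\big|\le w+d_Q+\nu_Q,\qquad j'\in\{j,j+1\}.
\end{equation}
Moreover,
\[
|y_Q-\omega_QT_{j+1}z_Q|\le|y_Q-\omega_QT_jz_Q| .
\]
Indeed, the two sides are equal if $|z_Q|\le\lambda_{j+1}$. Otherwise $\omega_QT_{j+1}z_Q$ and $\omega_QT_jz_Q$ lie in this order on a ray from the origin, at radii at least $\lambda_j/4\ge|y_Q|$. The distance to $y_Q$ increases along that part of the ray.

Consequently $|\langle\Xi_{j+1}\rangle_Q|\le|\langle\Xi_j\rangle_Q|+2(w+d_Q+\nu_Q)$. The partition $\mathcal Q_{j+1}$ is at least as coarse as $\mathcal Q_j$, so Jensen's inequality and \eqref{dQ} give $p_{j+1}\le p_j+L^C\Theta$. Hence $p_j\le L^C\Theta$ for all the indices considered.

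\emph{Step 3.} If $|z_Q|>\lambda_j/2$, then $|y_Q-\omega_QT_jz_Q|\ge\lambda_j/8$, and \eqref{approx} gives
\[
\big(|\langle\Xi_j\rangle_Q|-2jw\big)_++d_Q+\nu_Q\ge\lambda_j/8-(2j+1)w\ge\lambda_j/10 .
\]
Such cubes therefore have total volume at most $L^C\Theta/\lambda_j$. In any other cube, \eqref{zQ} shows that $|\chi|>\lambda_j$ on a proportion at most $Cd_Q/\lambda_j$. Thus $\lambda_j|\{|\chi|>\lambda_j\}|\le L^C\Theta$, which implies \eqref{weak}.
\end{proof}

\begin{prop}\label{bias}
Let $\kappa$ be as in Theorem \ref{upper}, and put $\psi=(\bar\eps r^\kappa)^{(1+\gamma)/(1+\gamma+\kappa)}$. Then
\[
\sup_t\Big|\int F(t-\Delta(u))\,du-F(t)\Big|\le\frac{C}{L^2\sqrt n}+L^C(n^{-\vartheta}+\bar\eps+\psi).
\]
\end{prop}

\begin{proof}
Let $A_*=L^{-9}n^{-1/2}+L^{C_2}n^{-\vartheta}+\psi$, with $C_2$ a large constant. Call a dyadic scale $w$ \emph{active} if $A_w\ge A_*$. By \eqref{Aw}, an active scale satisfies $w^{1+\gamma}\ge cA_*$, and in particular $w>2/n$.

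\emph{Step 1: an active $w\le r$ has $S\ge L$.} If $S<L$, then
\[
A_w\le\min\big\{Cw^{1+\gamma},\ L^Cn^{-1/2}w^{(1-q/\alpha)/2}\big\}.
\]
If $\alpha>q$, the second entry is less than $L^{-9}n^{-1/2}$. If $\gamma\ge1/2$, the first is at most $Cr^{1+\gamma}\le L^Cn^{-\vartheta}$. In the remaining case the first entry increases with $w$ and the second does not, and both are at most $L^Cn^{-\vartheta}$ at $w=n^{-\vartheta/(1+\gamma)}$. In all cases $A_w<A_*$ when $C_2$ is large.

\emph{Step 2: every active $w$ satisfies}
\begin{equation}\label{active}
wD_w\,\cE(w)\le L^C(\bar\eps+\psi).
\end{equation}
For $w>r$ this holds because $wD_w\le C$. For $w\le r$ we have $\bar\eps(r/w)^\kappa\le C\psi$, since $w^{1+\gamma}\ge c\psi$. It therefore suffices to prove
\[
(A/w)\,\cE(w)\le L^C\bar\eps\,(r/w)^\kappa .
\]
If $\kappa=\kappa_1$, this is Lemma \ref{global} with $k=1$. Otherwise $\alpha\ge3$, $q\le2$, $\kappa=1$ and $\kappa_1=\kappa_0$, and we distinguish two cases.

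Suppose first that $\Delta$ oscillates by at most $w$ on the union of the $1$-good cells. Then Lemma \ref{bulk} gives $\cE(w)\le C(\sigma_1r+\bar\eps)$, which is enough.

In the opposite case, Lemma \ref{local} provides a comb of size $k=\lfloor(S/L)^{2/(2+q)}\rfloor$. Both $A$ and $w$ are at least $L^{-C}\delta$, so
\[
k\ge L^{-C}w^{-\frac{\alpha-q}{\alpha(2+q)}},\qquad
(r/w)^{\kappa_0-1}\le L^Cw^{-\left(\frac1\alpha-\frac q{2\alpha+q}\right)} .
\]
The expression $\frac{\alpha-q}{2+q}+\frac{\alpha q}{2\alpha+q}$ increases with $\alpha$. At $\alpha=3$ it equals $23/21$ for $q=1$ and $1$ for $q=2$. Hence $k\ge L^{-C}(r/w)^{\kappa_0-1}$, and Lemma \ref{global} gives the required bound.

\emph{Step 3: summation over scales.} Let $w_0\in[1/n,2/n)$ be dyadic. Up to a uniform error $C/n$,
\[
F=F*\phi_1+\sum_{w_0\le w\le1/2}G_w,\qquad G_w=F*(\phi_w-\phi_{2w}).
\]
Since $\int\Delta=0$, the term $F*\phi_1$ contributes at most $C\int\Delta^2\le C(r^2+\bar\eps)$. Here $r^2\le L^Cn^{-\vartheta}$, because $\vartheta\le2\alpha/(2\alpha+q)$.

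The spectrum of $G_w$ lies in $\{1/(4w)\le|\omega|\le1/w\}$, and $G_w''=h_w'-h_{2w}'$. Therefore $\|G_w^{(j)}\|_\infty\le Cw^{2-j}D_w$ for $j=0,1,2$. An inactive scale thus contributes at most $CA_*$. An active scale contributes at most $CD_w\int\min\{\Delta^2,w|\Delta|\}$, because the linear Taylor term integrates to zero.

For active $w$, let $v_0\ge w_0$ be the largest inactive scale below $w$. For every real $x$,
\[
\min\{x^2,w|x|\}\le16L^6v_0^2+8L^3\sum_{v_0<v\le w}v\,(|x|-L^3v)_+ ,
\]
where $v$ runs over dyadic scales. To see this when $|x|>4L^3v_0$, keep only the largest $v\le\min\{w,|x|/(2L^3)\}$. By Jensen's inequality, $\int(|\Delta|-L^3v)_+\le\cE(v)$. All scales in the sum are active, so \eqref{Aw} and \eqref{active} bound the contribution of $w$ by $CL^6A_*+L^C(\bar\eps+\psi)$. There are at most $CL$ scales, and the result follows.
\end{proof}

\bigskip
\noindent{\bf Proof of Theorem \ref{upper}.}
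Condition on the first $n_1$ observations. The remaining residuals are i.i.d., and their distribution function is within $\eps$ of $\int F(t-\Delta(u))\,du$. Propositions \ref{event} and \ref{bias}, together with the Dvoretzky--Kiefer--Wolfowitz inequality, give the bound on $\|\hat F-F\|_\infty$.

By Assumption \ref{asm}, $|\hat a-a|\le K\|\hat F-F\|_\infty$ whenever $\|\hat F-F\|_\infty<K^{-2}$. In addition, each residual lies within $K+2M$ of $a$ with probability at least $7/8-\eps\ge5/8$. So $|\hat a-a|\le K+2M$ with probability tending to one. On that event $|\hat a-a|\le C\|\hat F-F\|_\infty$ in all cases.

Now let $\eps=0$ and $\vartheta>1/2$. Let $F_n'$ be the empirical distribution function of $a+\rho_i$, $i>n_1$. The conditional mean of $\hat F-F_n'$ is $o(n^{-1/2})$ by Proposition \ref{bias}. The two set differences of $\{a+\rho+\Delta(U)\le t\}$ and $\{a+\rho\le t\}$ range over Vapnik--Chervonenkis classes of bounded dimension, and they have probability at most $K\int|\Delta|\le Cr$. The inequality \eqref{VC} for these classes shows that the centered part is $o_P(n^{-1/2})$. Finally, $\|F_n'-F_n\|_\infty=O_P(\sqrt{n_1}/n)$. \qed

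\bigskip
\noindent{\bf Proof of Theorem \ref{lower}.}
By passing to subsequences, we may treat each of the four terms under the assumption that it is the largest. The terms $n^{-1/2}$ and $\eps$ follow by comparing two values of $a$, with $f=0$ and standard normal errors.

For the other two terms we use two fuzzy hypotheses (Tsybakov, 2009, Section 2.7.4). We construct two priors that give $\mathcal P(\eps)$ probability $1-o(1)$ and whose mixtures are at total variation distance $o(1)$. Under them $a=a_\pm+O_P(n^{-1/2})$ for constants $a_\pm$. If $|a_+-a_-|\sqrt n\to\infty$, every estimator then errs by $|a_+-a_-|/4$ with probability at least $1/2-o(1)$ at some point of $\mathcal P(\eps)$. The condition on $|a_+-a_-|$ holds when the term in question is the largest, provided that $C$ in the theorem is large enough.

Let $\nd$ be the standard normal density. Let $\Psi\ge0$ be smooth and supported in $(-1,1)^q$, with integer translates that sum to one. For an integer $T$, define
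\[
g_\theta(u)=\sum_{l\in\{0,\ldots,T\}^q}\theta_l\Psi(Tu-l).
\]
If $\max_l|\theta_l|=o(T^{-\alpha})$, then $g_\theta-\int g_\theta\in\mathcal F$. The model with regression function $g_\theta$ and an uncentered error has intercept $\int g_\theta$ plus the median of the error.

\medskip
\emph{The term $\psi_{n,1}(\eps)$.} We may assume $0<\eps\le r_n^{1+\gamma}$, since otherwise this term is at most $\eps$. Put
\[
w=(\eps r_n)^{\frac1{2+\gamma}}\le r_n,\qquad T=\lceil n^{\frac1{2\alpha+q}}\rceil,\qquad k=\lceil L\rceil,
\]
\[
\lambda=\frac{r_n}{L},\qquad \sigma=\frac{w}{Lr_n},\qquad t_0=\frac{\sigma\lambda}{k^2}.
\]
Consider the functional $\pi\mapsto\pi(t_0)-\pi(-t_0)$ on polynomials of degree at most $k$, with the supremum norm on $[-\lambda,\lambda]$. By Markov's inequality for polynomials, its norm is at most $2\sigma$. By the Hahn--Banach theorem it is represented by a signed measure $\varsigma$ of total mass zero with $\|\varsigma\|\le2\sigma$. Add a unit atom at $t_0$ to the negative part of $\varsigma$, add a unit atom at $-t_0$ to the positive part, and normalize. We obtain probability measures $\mu_\pm$ on $[-\lambda,\lambda]$ that have the same first $k$ moments and satisfy $\mu_\pm(\{\pm t_0\})\ge1-\sigma$. Under the two priors, the $\theta_l$ are i.i.d.\ with law $\mu_\pm$.

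Let $s_0$ be a smooth even function, supported in $[-1,1]$, equal to $1$ on $[-\frac14,\frac14]$, and with integral zero. Put $s=c_0w^\gamma s_0(\cdot/w)$ for a small constant $c_0$. Under both priors, the data law $P_\theta$ has density
\[
\nd(y-g_\theta(u))+s(y).
\]
Under the prior with sign $\pm$, we pair it with the clean model that has regression function $g_\theta$ and error density $\nd(x)+s(x\pm t_0)$. After centering at its median, this density satisfies Assumption \ref{asm}.

The conditional laws of $Y$ under $P_\theta$ and under the clean model coincide wherever $g_\theta(u)=\pm t_0$. Elsewhere their distance is at most $\|s\|_1\le w^{1+\gamma}$. The set $\{g_\theta\ne\pm t_0\}$ has expected volume at most $C\sigma$. So with prior probability tending to one, the total variation distance is at most $L\sigma w^{1+\gamma}=\eps$.

The error distribution function at zero equals $\frac12\pm c_0w^\gamma t_0$, and the error density is at most $1$. The two medians thus differ by at least
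\[
2c_0w^\gamma t_0\ge cL^{-4}\psi_{n,1}(\eps).
\]
The variable $\int g_\theta$ has the same mean under both priors, and its variance is at most $C\lambda^2T^{-q}\le C/n$.

It remains to compare the mixtures. Fix all coordinates except $\theta_l$, and let $\theta_l$ be complex with $|\theta_l|\le r_n$. Write $g_\theta(u)=g_1+ig_2$, and put
\[
p(y)=\nd(y-g_1)+s(y)\ge\tfrac12\nd(y-g_1),\qquad v(y)=\nd(y-g_1-ig_2)-\nd(y-g_1).
\]
We have $\int v=0$ and $\int|v|^2/\nd(y-g_1)\,dy=e^{g_2^2}-1$. By the Cauchy--Schwarz inequality,
\[
\int|p+v|\,dy\le\Big(1+\int\frac{|v|^2}{p}\,dy\Big)^{1/2}\le1+Cg_2^2 .
\]
The joint density of the $n$ observations is an entire function of $\theta_l$. On the disc $|\theta_l|\le r_n$, its $L_1$ norm is therefore at most $(1+Cr_n^2T^{-q})^n\le C$. By Cauchy's formula, its $j$th Taylor coefficient has $L_1$ norm at most $Cr_n^{-j}$.

Changing the law of $\theta_l$ from $\mu_+$ to $\mu_-$ thus changes the mixture by at most $C\sum_{j>k}L^{-j}$ in $L_1$. There are at most $Cn$ coordinates, so the total distance tends to zero.

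\medskip
\emph{The term $n^{-\vartheta}$.} No contamination is used here. Put $b=\min\{2,1+2\gamma\}$ and $w_*=n^{-\alpha/(q+\alpha b)}$, so that $w_*^{1+\gamma}=n^{-\vartheta}$. Set
\[
T=\lceil w_*^{-1/\alpha}\rceil,\qquad N=w_*^{-b},\qquad w=\frac{w_*}{L},\qquad
\omega=\frac{L^2}{w},\qquad\lambda=\frac{\omega^{-\gamma}}{L^2}.
\]
Then $nT^{-q}\le N$, $Nw^2\le1$ and $N\lambda^2w\le L^{-4}$. Cells now mean the $T^q\le Cn$ grid cubes of side $1/T$. We condition on a design with at most $2N$ points in each cell, which has probability tending to one.

Under both priors, the $\theta_l$ are i.i.d.\ normal with mean zero and variance $w^2$. Hence $\max_l|\theta_l|=o_P(T^{-\alpha})$ and $\int g_\theta=O_P(n^{-1/2})$. Let
\[
s_{\zeta,z}(x)=\lambda\exp\{-(x-z)^2/(2w^2)\}\cos(\omega x+\zeta).
\]
The two error densities are $\nd(1+s_{\zeta,0})$ with $\zeta=\pm\pi/2$. They integrate to one because these perturbations are odd, and after centering they satisfy Assumption \ref{asm}. Two integrations by parts show that their distribution functions at zero equal $\frac12\pm(\nd(0)+o(1))\lambda/\omega$. The medians therefore differ by at least $c\lambda/\omega\ge L^{-C}n^{-\vartheta}$.

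Let $\Gamma(\theta,y)$ be the joint density of $\theta$ and the responses under standard normal errors. For a cell $B$, put
\[
Z_B^{\zeta,z}=\prod_{U_i\in B}\big\{1+s_{\zeta,z}(y_i-g_\theta(U_i))\big\}-1 .
\]
The two mixture densities are $\int\Gamma\prod_B(1+Z_B^{\pm\pi/2,0})\,d\theta$. Under $\Gamma$, the variables attached to different cells are independent. With $\eta=L^{-1/2}$, we claim that
\begin{equation}\label{ZB}
\bE_\Gamma|\eta+Z_B^{\pm\pi/2,0}|\le\eta+n^{-2},\qquad
\bE_\Gamma|\eta+Z_B^{\zeta,\pm iw}|\le2\eta\quad(\zeta\in\bR).
\end{equation}
In the first inequality, $Z_B\ge-1$ has mean zero. The sum $\log(1+Z_B)$ has independent terms bounded by $2L^{-2}$, and its mean and variance are $O(L^{-4})$. Bernstein's inequality bounds the probability that $Z_B<-\eta$ by $\exp(-cL^{3/2})$, which proves the first claim. For the second, Gaussian integration gives $\bE|s_{\zeta,\pm iw}|^2\le C\lambda^2w$ and $|\bE s_{\zeta,\pm iw}|\le e^{-cL^4}$ for a standard normal argument. Hence $\bE_\Gamma|Z_B|^2\le CL^{-4}$.

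Now expand
\[
\prod_B(1+Z_B)=\sum_{\mathcal S}(1-\eta)^{T^q-\#\mathcal S}\prod_{B\in\mathcal S}(\eta+Z_B)
\]
over all sets $\mathcal S$ of cells. Split each $\mathcal S$ into connected components, two cells being adjacent when they share a vertex. We change $\zeta$ from $\pi/2$ to $-\pi/2$ in one component $\mathcal C$ at a time. Write
\[
\prod_{B\in\mathcal C}(\eta+Z_B^{\zeta,z})=\sum_jW_j^z(\theta,y)e^{ij\zeta},
\]
which is a finite sum. The term $j=0$ is unaffected by the change.

Let $\mathbf 1$ be the indicator vector of the vertices of $\mathcal C$. Replacing $\theta$ by $\theta+z\mathbf 1$ adds $z$ to $g_\theta$ on $\mathcal C$ and leaves it unchanged on the other components. Therefore
\[
W_j^0(\theta+z\mathbf 1,y)=e^{-ij\omega z}\,W_j^z(\theta,y)
\]
for real $z$, and by analyticity for complex $z$.

For $j\ne0$, translate the contour of the $\theta$-integral by $z\mathbf 1$ with $z=-iw\operatorname{sign}(j)$. This is allowed because the integrand is entire and has Gaussian decay in horizontal strips. We gain the factor $|e^{-ij\omega z}|=e^{-|j|L^2}$. Since $Nw^2\le1$, we also have
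\[
|\Gamma(\theta+z\mathbf 1,y)|\le e^{C\#\mathcal C}\,\Gamma(\theta,y).
\]
By \eqref{ZB}, the change in $\mathcal C$ alters $\int\Gamma\prod_{B\in\mathcal S}(\eta+Z_B)\,d\theta$, in $L_1(dy)$, by at most
\[
Ce^{-L^2}(C\eta)^{\#\mathcal C}(\eta+n^{-2})^{\#\mathcal S-\#\mathcal C}.
\]
For fixed $\mathcal C$, the weighted sum of the last factor over $\mathcal S\supset\mathcal C$ is at most $(1+n^{-2})^{T^q}\le2$. There are at most $T^qC^k$ connected sets of $k$ cells. So the $L_1$ distance between the two mixtures is at most
\[
Cne^{-L^2}\sum_{k\ge1}(C\eta)^k,
\]
which tends to zero. \qed

\begin{thebibliography}{99}
\bibitem{} Akritas, M. G. and Van Keilegom, I. (2001). Non-parametric estimation of the residual distribution. \emph{Scand. J. Statist.} 28, 549--567.
\bibitem{} Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9, 323--375.
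\bibitem{} Brown, L. D., Cai, T. T. and Zhou, H. H. (2008). Robust nonparametric estimation via wavelet median regression. \emph{Ann. Statist.} 36, 2055--2084.
\bibitem{} Brown, L. D., Levine, M. and Wang, L. (2016). A semiparametric multivariate partially linear model: a difference approach. \emph{J. Statist. Plann. Inference} 178, 99--111.
\bibitem{} Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \emph{Ann. Statist.} 38, 100--145.
\bibitem{} Canonne, C., Hopkins, S. B., Li, J., Liu, A. and Narayanan, S. (2023). The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. \emph{Proc. 64th IEEE FOCS}.
\bibitem{} Chen, M., Gao, C. and Ren, Z. (2016). A general decision theory for Huber's $\epsilon$-contamination model. \emph{Electron. J. Stat.} 10, 3752--3774.
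\bibitem{} Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.} 46, 1932--1960.
\bibitem{} Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. \emph{Ann. Statist.} 29, 1--65.
\bibitem{} Diaconis, P. and Stroock, D. (1991). Geometric bounds for eigenvalues of Markov chains. \emph{Ann. Appl. Probab.} 1, 36--61.
\bibitem{} Donoho, D. L. and Liu, R. C. (1988). The ``automatic'' robustness of minimum distance functionals. \emph{Ann. Statist.} 16, 552--586.
\bibitem{} Drees, H., Neumeyer, N. and Selk, L. (2014). Hypotheses tests in boundary regression models. arXiv:1408.3979.
\bibitem{} Kotekal, S. and Gao, C. (2025). Optimal estimation of the null distribution in large-scale inference. \emph{IEEE Trans. Inform. Theory} 71.
\bibitem{} Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.
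\bibitem{} Levine, M. (2017). Robust functional estimation in the multivariate partial linear model. arXiv preprint.
\bibitem{} Li, Y. and Neykov, M. (2026). Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.
\bibitem{} McBryan, O. A. and Spencer, T. (1977). On the decay of correlations in $SO(n)$-symmetric ferromagnets. \emph{Comm. Math. Phys.} 53, 299--302.
\bibitem{} M\"uller, U. U., Schick, A. and Wefelmeyer, W. (2009). Estimating the error distribution function in nonparametric regression with multivariate covariates. \emph{Statist. Probab. Lett.} 79, 957--964.
\bibitem{} Neumeyer, N. and Van Keilegom, I. (2010). Estimating the error distribution in nonparametric multiple regression with applications to model testing. \emph{J. Multivariate Anal.} 101, 1067--1078.
\bibitem{} Rieder, H. (1994). \emph{Robust Asymptotic Statistics}. Springer.
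\bibitem{} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\end{thebibliography}

\end{document}
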